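# Order-Preserving Counting Reductions: A P versus PP Dichotomy for Nonnegative #CSP at Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting reductions usually recover their answer by interpolation or by taking a remainder. Such reductions do not determine the many-one complexity of comparing a count with a given threshold. We give reductions that preserve order and produce instances of bounded degree. For every finite set of nonnegative rational constraint functions on a finite domain, either the weighted count is computable in polynomial time, or the threshold problem is PP-complete under many-one reductions with each variable occurring a bounded number of times. On the Boolean domain, three occurrences suffice. The threshold problem is also PP-complete for independent sets, and for the ferromagnetic Ising model with any fixed rational weights, on bipartite graphs of maximum degree three. The proof places the ZH-diagram of a circuit in the low-order digits of a partition function whose higher digits can be computed.

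---

Laakkonen, Meichanetzidis and van de Wetering [18] used the ZH-calculus to give a common treatment of reductions from #SAT to its restricted forms, including monotone bipartite #2SAT with three occurrences per variable. They remove unwanted weights from a diagram by working modulo a large integer. The original count is then a remainder of the new one, and a larger original count need not give a larger new count.

The decision version of a counting problem asks whether the count is at least a given number. For #SAT this problem is complete for PP. For a problem that is #P-hard under Turing reductions, binary search gives hardness only under Turing reductions, and PP is not known to be closed under those. This applies to the dichotomies for graph homomorphisms [6, 13] and counting constraint satisfaction [5, 7], and to their bounded-degree versions [9, 13, 16].

Many-one PP-completeness is known for thresholds of #3SAT and #1-in-3SAT [11]. For problems without parsimonious reductions, Curticapean [12] showed that testing two graphs for equal numbers of perfect matchings is $\mathrm{C_=P}$-complete. Chan and Pak [10] placed many related equality problems outside the polynomial hierarchy, unless it collapses. Thresholds can also be unexpectedly easy: Akmal and Williams [1] decide in polynomial time whether a fixed fraction of all assignments satisfy a $k$-CNF formula.

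In this work we classify the threshold problem for all finite constraint languages with nonnegative rational weights. Each is in P or is PP-complete, and the hard cases remain hard under a degree bound that depends on the language. On the Boolean domain the bound is three. Table 1 summarises the results.

Many of these problems are easy to approximate. For example, the number of independent sets in a graph of maximum degree three has a deterministic approximation scheme [21]. We therefore put the answer in an exponentially small fraction of the count. To write down the threshold, the reduction must know all the higher digits, on a graph connected enough to hold an arbitrary circuit. We arrange this with a recursive *cable*, which routes any permutation of its wires but whose tensor does not depend on the permutation. A symmetry then lets the circuit's diagram contribute in full, while every proper part of it cancels.

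Section 1 gives definitions. Section 2 shows that gadgets of degree three can be tuned to exponential precision. Section 3 builds the cables and gives the reductions, and Section 4 concludes.

## 1 Preliminaries

### 1.1 Counting and threshold problems

**Definition 1.** A *language* $\mathcal F$ is a finite set of functions $D^k\to\mathbb Q_{\ge0}$, of any arities, on a finite domain $D$. An instance $I$ is a list of constraints, each applying a function of $\mathcal F$ to a tuple of variables. Let $F_I(x)$ be the product of the constraints, and let $Z(I)=\sum_xF_I(x)$. We consider three problems:

1. $\#\mathrm{CSP}(\mathcal F)$: compute $Z(I)$.
2. $\mathrm{THR}(\mathcal F)$: given $I$ and a rational $t$ in binary, decide whether $Z(I)\ge t$.
3. $\mathrm{THR}_\Delta(\mathcal F)$: the same, when each variable occurs at most $\Delta$ times.

After clearing denominators, $Z$ is a #P function, so the threshold problems are in PP. All completeness claims refer to deterministic polynomial-time many-one reductions. We reduce from MAJSAT, the PP-complete problem of deciding whether a Boolean circuit accepts more than half of its inputs [15].

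The *blocks* of a nonnegative matrix are the connected components of the bipartite graph of its nonzero entries. The matrix is *block-rank-1* if no block has rank greater than one. A language is *balanced* if the matrix
$$M(x,y)=\sum_zF_I(x,y,z)$$
is block-rank-1 for every instance and every division of its variables into tuples $x,y,z$.

**Theorem 1** (Cai, Chen and Lu [7]; see also [19]). If $\mathcal F$ is balanced, then $\#\mathrm{CSP}(\mathcal F)$ is computable in polynomial time.

The strong rectangularity condition in [7] follows from balance, because primitive positive definitions describe the supports of such matrices.

### 1.2 Spin systems as diagrams

A *spin system* $H=(D,B,w)$ consists of a finite set of states, a symmetric nonnegative rational matrix and positive rational weights. For a graph $G$, possibly with parallel edges, put
$$Z_H(G)=\sum_{x:V(G)\to D}\ \prod_vw(x_v)\prod_{uv\in E(G)}B(x_u,x_v).$$
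This is the value of the diagram with a weighted Z-spider at each vertex and $B$ on each edge. Monotone #2SAT, or equivalently counting independent sets, has $B=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ and $w=1$.

We call $H$ *definite* if $B$ has positive entries and is positive definite. The tensor product of two systems multiplies their partition functions. A definite system with at least two states is *prime* if it is not isomorphic to a tensor product of two smaller systems.

Rescaling $B$ or $w$ changes $Z_H(G)$ by a known factor. We may therefore *normalise* each to have entries summing to one. A normalised definite system is a tensor product of normalised primes. The factors are rational, since they are marginals.

Let $H$ be definite and let $W=\operatorname{diag}(w)$. By the spectral theorem and Perron's theorem, a path of $n$ edges has matrix
$$P_n=(BW)^nW^{-1}=\lambda^n\Big(ee^{\mathsf T}+\sum_\theta\theta^nQ_\theta\Big).\tag{1}$$
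Here $e$ is a positive vector, the numbers $\theta$ are distinct and lie in $(0,1)$, and the matrices $ee^{\mathsf T},Q_\theta$ are linearly independent. All these data are algebraic and invariant under automorphisms of $H$. Each $P_n$ is positive definite.

### 1.3 Gadgets

We will need one graph to work in several systems at once. Until the end of Section 3.1, fix pairwise non-isomorphic normalised primes $H_1,\dots,H_s$. Let $I_{k,i}$ be the space of real functions on $D_i^k$ invariant under $\operatorname{Aut}(H_i)$, and let $I_k=\bigoplus_iI_{k,i}$.

A graph $\Gamma$ with $k$ labelled vertices defines a function $\Gamma_i\in I_{k,i}$. We fix the states of the labelled vertices, omit their weights, and sum over the other vertices. The *value* of $\Gamma$ is $(\Gamma_1,\dots,\Gamma_s)$. We call $\Gamma$ a *gadget* if its labelled vertices, or *terminals*, have degree one. *Subcubic* means of maximum degree at most three.

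Let $E_{k,i}$ be $I_{k,i}$ modulo constant functions, and let $E_k=\bigoplus_iE_{k,i}$. Give it the norm $\|u\|=\max_i(\max u_i-\min u_i)$. The *class* $[f]\in E_k$ of a positive tuple $f$ is the image of $\log f$. The classes of all gadgets of arity $k$ lie in one bounded set, because each terminal meets a single edge and $B$ is positive.

We combine gadgets in two ways.

**Merging.** Take $b$ gadgets with values $f_1,\dots,f_b$. Identify corresponding terminals, and move each label to a new pendant vertex. The identified vertices have degree $b+1$. The new value is $\nu(f_1\cdots f_b)$, where the product is pointwise and $\nu=(BW)^{\otimes k}$ in each system.

Since $BW$ is invertible and positive, $\nu$ induces a diffeomorphism of $E_k$ onto a bounded open set. It is a strict contraction, by Birkhoff's theorem that a positive matrix contracts Hilbert's projective metric [4]. Merging two at a time keeps gadgets subcubic. The chain rule gives:

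> **(T)** If $2^b$ gadgets are merged along a complete binary tree, then at any point where all input classes agree, the partial derivatives with respect to the inputs are equal and invertible.

**Contexts.** A gadget of arity $2N+k$ can be viewed as a *context* with $N$ slots for binary gadgets and $k$ outputs. Filling a slot identifies two pairs of terminals. In system $i$ the context acts as a multilinear map $I_{2,i}^N\to I_{k,i}$. Every such multilinear map arises from some element of $I_{2N+k,i}$, which we call a *formal context*.

Suppose $f_1,\dots,f_N\in I_{2,i}$ are positive and $u_1,\dots,u_N\in I_{2,i}$ are nonconstant. Then $f_1\otimes\dots\otimes f_N$ and the $N$ tensors obtained by replacing one $f_a$ with $f_au_a$ are linearly independent. This gives:

> **(C)** Given an input point and a nonzero direction in $E_{2,i}$ for each of some slots, the corresponding derivatives of the output class can be prescribed freely in $E_{k,i}$ by choosing a formal context.

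Both operations act separately on each system.

## 2 Tuning Gadgets

### 2.1 Density

We use a theorem of Lovász [20, Lemma 2.4]. If the matrix of a spin system has distinct rows, and every $k$-labelled graph takes the same value at two $k$-tuples of states, then an automorphism maps one tuple to the other. We apply it to tensor products, with a convexity argument familiar from the factorisation of Cartesian products of graphs [17].

**Lemma 1.** Let $p$ be a nonzero real polynomial on $I_k$ that is homogeneous in each of the $s$ components. Then $p$ is nonzero at the value of some subcubic gadget.

*Proof.* Suppose first that $p$ vanishes on all labelled graphs. Use the values on automorphism orbits as coordinates. Gluing labelled graphs multiplies their values, so each monomial is a character of the semigroup of labelled graphs. Distinct characters are linearly independent. Hence two distinct monomials of $p$ agree on every labelled graph.

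Let $N_i$ be their common degree in component $i$, and let $H=\bigotimes_iH_i^{\otimes N_i}$. Each monomial is evaluation in $H$ at one $k$-tuple, whose coordinates list representatives of the orbits in that monomial. The matrix $B$ of $H$ is nonsingular. By Lovász's theorem, an automorphism $\alpha$ of $H$ maps the first tuple to the second.

Give each pair of distinct states of $H$ the positive length
$$\log\frac{B(x,x)B(y,y)}{B(x,y)^2}.$$
The resulting shortest-path metric is preserved by $\alpha$, and is the sum of the corresponding metrics on the coordinates. Call a set convex if it contains every point metrically between two of its points. A *line*, obtained by varying one coordinate, is convex. Every convex set is a product of subsets, since mixing the coordinates of two points gives a point between them.

The system induced on a product of subsets is a tensor product, whereas the system induced on a line is prime. Thus $\alpha$ maps every line into a line, and so does $\alpha^{-1}$. It is therefore an automorphism of a Cartesian product of complete graphs. Such an automorphism permutes the coordinates and acts on each by a bijection [17].

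These bijections are isomorphisms of the factors up to scale, and hence exactly, by normalisation. Since the $H_i$ are non-isomorphic, the two monomials contain the same orbits with the same multiplicities. This is a contradiction.

Now take a labelled graph on which $p$ is nonzero. Expand each vertex into a tree so that all degrees are at most three and each label sits on a leaf. Replace every edge of these trees by a path of length $n$. By (1), the value of $p$ is a linear combination of $n$th powers of positive numbers. At $n=0$ the matrix $P_0=W^{-1}$ contracts the trees and recovers the original value. The combination is therefore nonzero for some $n\ge1$. ∎

Call a rational function on $I_k$ *scale-invariant* if rescaling any component leaves it unchanged. By Lemma 1, any finitely many nonzero scale-invariant functions are all defined and nonzero at some subcubic gadget.

### 2.2 Exponential precision

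Lemma 1 gives only algebraic density. We next obtain an open set of tensors that can be approximated efficiently. The first step is to change one system while barely changing the others.

**Lemma 2.** For each $i$ there are subcubic binary gadgets $Y_n,Y_n'$, whose classes converge to a common limit, such that
$$[Y_n]-[Y_n']=\theta^n(v+o(1))$$
for some $0<\theta<1$ and some nonzero $v\in E_{2,i}$.

*Proof.* Let $\theta$ be the largest of the numbers $\theta$ in (1) for $H_i$, and let $\rho<1$ be the largest over all systems. We maintain three properties:

1. Both classes converge, with error $O(\rho^n)$, to the class of a positive algebraic tuple $f$.
2. Component $i$ of their difference is $\theta^n(v+o(1))$, with $v\ne0$.
3. The other components of their difference are $O(\tau^n)$.

By (1), paths of lengths $n$ and $n+1$ have these properties with $\tau=\rho$. We show how to replace $\tau$ by $\rho\tau$. Repeating this until $\tau<\theta$ proves the lemma.

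For a context $\Gamma$ with $N$ slots and two outputs, let $J_a(\Gamma)$ be the derivative in slot $a$ when all inputs are $[f]$. We seek rational numbers $m_a$ such that
$$\sum_am_aJ_a=0\ \text{ on }E_{2,j}\text{ for all }j\ne i,\qquad\sum_am_aJ_av\ne0.\tag{2}$$

Expand the first condition in a $\mathbb Q$-basis of the number field generated by the entries of $f$. For rational $\Gamma$, it becomes a system of $t$ homogeneous linear equations in the $m_a$, where $t$ is independent of $N$. The coefficients are scale-invariant rational functions over $\mathbb Q$ of the components $\Gamma_j$ with $j\ne i$.

Take $N=t+1$, and choose a nonzero solution $m(\Gamma)$ over the field of these functions. By (C), the vectors $J_av$ can be prescribed freely through $\Gamma_i$. Hence $\sum_am_a(\Gamma)J_a(\Gamma)v$ is not identically zero. Lemma 1 gives a subcubic context satisfying (2), and we clear denominators to make the $m_a$ integers.

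Take $2^b\ge\sum_a|m_a|$ copies of this context. For each $a$, mark slot $a$ in $|m_a|$ copies, using each copy at most once. Fill such a slot with $Y_n$ if $m_a>0$ and with $Y_n'$ if $m_a<0$. Fill the unmarked slots with $Y_n$, and merge all copies along a complete binary tree. This is the new $Y_n$. For the new $Y_n'$, exchange the two gadgets in every marked slot.

By (T), the new difference is $J\sum_am_aJ_a([Y_n]-[Y_n'])$ for an invertible $J$, up to an error. In each system that error is $O(\rho^n)$ times the old difference in that system. By (2), the three properties now hold with $\rho\tau$. ∎

**Lemma 3.** Let $k\ge2$ and $\varepsilon>0$. There are arbitrarily small $r>0$ for which some finite set $\mathcal Y$ of subcubic gadgets of arity $k$ has the following property. For the class $c$ of one member, every point within $r$ of $c$ is within $\varepsilon r$ of the class of a member.

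*Proof.* Fix $i$ and a power of two $m$. Merge $m$ gadgets from Lemma 2 along a complete binary tree, using $j$ copies of $Y_n$ and $m-j$ copies of $Y_n'$. By (T), as $n\to\infty$ the resulting classes form a progression
$$x_{m,n}+j\theta^nv_m+o(\theta^n),\qquad0\le j\le m,$$
where $x_{m,n}\to x_m$ and $0\ne v_m\in E_{2,i}$. The points $x_m$ are bounded. Pass to a subsequence of $m$ along which $x_m$ and $v_m/\|v_m\|$ converge for every $i$. Call the limits $x^{(i)}$ and $v^{(i)}$.

Consider contexts with $N=\dim E_k$ slots, of which $\dim E_{k,i}$ are assigned to system $i$. Put $x^{(i)}$ in each such slot, and differentiate there in direction $v^{(i)}$. By (C), the $N$ derivatives form a basis of $E_k$ for some formal context. By Lemma 1, they do so for a subcubic context, which we fix.

For large $m$ in the subsequence, the same holds with $x_m$ and $v_m/\|v_m\|$. The basis matrix and its inverse are bounded independently of $m$.

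Given a small $\eta$, choose $n$ separately for each system so that $\theta^n\|v_m\|\in(\theta\eta,\eta]$. Fill each slot with any member of its progression. Up to errors $o(\eta)$, the outputs form a grid with $m+1$ points in each of $N$ independent directions and spacing $\Theta(\eta)$. They are $O(\eta)$-dense in a ball of radius $\Theta(m\eta)$ about the middle point, with constants independent of $m$. Take $m$ large and then $\eta$ small. ∎

**Definition 2.** A nonempty open set $U\subseteq E_k$ is *$\Delta$-tunable* if the following can be done in polynomial time. Given a positive rational $f\in I_k$ with $[f]\in U$, and $L$ in unary, output a connected gadget $\Gamma$ of maximum degree at most $\Delta$ and rationals $c_i>0$ with
$$\left|\frac{\Gamma_i(x)}{c_if_i(x)}-1\right|\le2^{-L}\qquad\text{for all }i,x.$$

The next proof covers a ball by contracted copies of itself. This way of obtaining exponential precision was used by Bezáková, Galanis, Goldberg and Štefankovič [3]; see also [14].

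**Theorem 2.** For every $k\ge2$, the space $E_k$ contains a 3-tunable set.

*Proof.* For $c\in E_k$, let $z_c$ be the fixed point of the contraction $z\mapsto\nu(c+z)$. As $c$ ranges over gadget classes, $c+z_c$ stays in a compact set. So there are $r_0>0$ and $R\ge1$, independent of $c$, such that $\nu^{-1}$ is defined and $R$-Lipschitz within distance $r_0$ of $z_c$.

Apply Lemma 3 with $\varepsilon=1/(2R)$ and $r\le r_0$. Let $U$ be the open ball of radius $r/R$ about $z_c$. For $z\in U$, the point $\nu^{-1}(z)-z_c$ is within $r$ of $c$. Hence
$$z=\nu([Y]+z')$$
for some $Y\in\mathcal Y$ and some $z'$ within $r/(2R)$ of $z_c$.

Repeat this decomposition $O(L)$ times, and replace the last remainder by any member of $\mathcal Y$. This gives a subcubic chain of merges. Since $\nu$ is a contraction, the chain has the required accuracy.

On functions, each step applies one of finitely many fixed rational linear maps, so bit lengths grow linearly. A choice of $Y$ that keeps $z'$ in $U$ can be found by a test of constant precision. The chain can be evaluated exactly, which gives the scalars $c_i$.

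For connectedness, delete components without terminals from the members of $\mathcal Y$. This does not change their classes. Then merge the output with a fixed connected subcubic gadget, and replace $U$ by its image under that merge. ∎

### 2.3 Tunable tensors of low rank

Symmetry will give tensors of low rank whose small invariant perturbations are all tunable. Suppose each $H_i$ has at most $q$ states. We choose a width $K$, a permutation group $\Sigma\le S_K$, a bound $d$ on the number of $\Sigma$-orbits on $D_i^K$, and a degree $\Delta(q)$.

- For $q=2$, take $K=32$ and $\Delta(2)=3$. Let $\Sigma$ be the automorphism group of the complete binary tree, acting on its 32 leaves. The orbit counts at successive depths obey $a\mapsto a(a+1)/2$, giving $2,3,6,21,231,26796$. Take $d=26796$.
- For $q>2$, take $\Sigma=S_K$, $d=(K+1)^q$ and $\Delta(q)=K+1$, with $K\ge8$ large enough for (3).

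In both cases
$$d^2\le2^{K-q},\tag{3}$$
and $\Sigma$ has a chain of subgroups, starting at the trivial group, with all indices at most $\Delta(q)-1$. It also contains $(12)$, $(34)$, $(56)$ and $(15)(26)(37)(48)$.

We call a group of $K$ terminals or vertices a *bundle*.

**Lemma 4.** For $a=1,2,3$, there is a positive rational $\beta_a\in I_{aK}$ that is $\Sigma$-invariant in each bundle separately and whose class lies in a $\Delta(q)$-tunable set. We may take $\beta_2$ to be symmetric in its two bundles.

*Proof.* The required symmetry group is $\Sigma^a$, extended by the exchange of bundles when $a=2$. It has a subgroup chain with indices at most $\Delta(q)-1$.

Start with a rational tuple in the set from Theorem 2. Suppose $f$ is invariant under one subgroup of the chain, and $[f]$ lies in a tunable set $U$. Let $1,\sigma_2,\dots,\sigma_b$ represent its left cosets in the next subgroup. The map
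$$g\longmapsto\nu(g\cdot\sigma_2f\cdots\sigma_bf)$$
sends $U$ to an open set, and sends $f$ to a tuple invariant under that next subgroup. The image is tunable: solve for $g$, approximate each of the $b$ factors, and merge them. ∎

Fix a compact neighbourhood of each $\beta_a$, consisting of positive tuples whose classes lie in its tunable set. Call the tuples in these neighbourhoods *available*. Write $\beta=\beta_2$. As a matrix between its two bundles, $\beta$ has rank at most $d$ in each system.

## 3 Reductions from MAJSAT

| Result | Threshold problem | PP-complete when | Hard instances |
|---|---|---|---|
| Theorem 4 | Two-state spin system | $B$ is nonsingular, not diagonal and not antidiagonal | Simple bipartite graphs, degree $\le3$ |
| Theorem 5 | #CSP on a finite domain | $\mathcal F$ is not balanced | At most $\Delta_{\mathcal F}$ occurrences |
| Theorem 5 | Boolean #CSP | $\mathcal F$ is not balanced | At most 3 occurrences |

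*Table 1: The classifications, for nonnegative rational weights. In each row the remaining cases are in P with no degree bound.*

### 3.1 Cables

We first work with exact *networks*, and approximate them by graphs at the end. A network consists of bundles, joined by two kinds of tensor:

- A *factor* is an available tuple on one, two or three bundles.
- A *link* of length $\ell$ joins two bundles by $K$ parallel paths. After rescaling, its function is
$$\Lambda_\ell(x,x')=\prod_{j=1}^K\lambda^{-\ell}P_\ell(x_j,x_j').$$

We write formulas for one system and drop the index $i$. Factors may be chosen independently in the different systems. The shape of the network and the link lengths are common to all.

Let $X=D^K$, and let $\mathcal H$ be the space of real functions on $X$, with inner product weighted by $\prod_jw(x_j)$. We regard factors as kernels of operators. Joining factors through a bundle is then composition, and $*$ denotes the adjoint. Let $\hat e$ be multiplication by $\prod_je(x_j)$.

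The routing below is in the spirit of Beneš networks [2]. What is added is a correction that erases the routing from the tensor.

**Lemma 5.** For each $r\ge0$ there is an operator $C_r$ on $\mathcal H^{\otimes2^r}$ with the following properties.

1. We have $C_r=A_r^*\beta A_r$, where $A_0=1$ and $A_r=\Psi_r(A_{r-1}\otimes A_{r-1})$. The operators $\Psi_r:\mathcal H^{\otimes2}\to\mathcal H$ are computable in time $2^{O(r)}$.
2. For every permutation $\pi$ of $2^r$ positions, one can construct in time $2^{O(r)}$ a connected network, called a *cable*, whose operator is $C_r$. Its links have length $2^{O(r)}$.
3. The cable has disjoint *strands* from each left end $j$ to the right end $\pi(j)$. A strand alternates between factors $\beta$ and links, beginning and ending with $\beta$.
4. Each bundle meets at most three factors or links, and each end bundle meets only one. Every factor is $\Sigma$-invariant in each of its bundles that lies on a strand.

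*Proof.* For $r=0$ the cable is a single factor $\beta$. For $r\ge1$ it will have this form:

```
            ┌── funnel ──── β + S ──── funnel ──┐
 C_{r-1} ═══╪════════════ long links ═══════════╪═══ C_{r-1}
 C_{r-1} ═══╧═══════ straight or crossed ═══════╧═══ C_{r-1}
```

*Injective factors.* The tuples in $X$ that begin with a fixed enumeration of $D$ lie in distinct free orbits of $\operatorname{Aut}(H)$. By (3), $\mathcal H$ contains at least $d^2$ copies of the regular representation. Every real representation of dimension at most $d^2$ therefore embeds in $\mathcal H$.

So, given an invariant subspace of $\mathcal H^{\otimes2}$ of dimension at most $d^2$, some equivariant map to $\mathcal H$ is injective on it. Injectivity is ensured by the nonvanishing of a polynomial of bounded degree. We can thus find an available rational factor that is injective, in all systems at once, by searching a fixed finite grid.

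In the same way, choose an available rational $\Phi_0:\mathcal H\to\mathcal H$ that is $\Sigma$-invariant in its input bundle and injective on the $\Sigma$-invariant functions. This is possible because $\beta$ lies in the linear space of kernels with that invariance.

*Funnels.* Given factors $\Phi_r:\mathcal H^{\otimes2}\to\mathcal H$, define the funnels
$$F_0=\Phi_0,\qquad F_r=\Phi_r(F_{r-1}\otimes F_{r-1}),\qquad\widetilde F_r=F_r\,\hat e^{\otimes2^r}.$$
Starting from $A_0=1$, put
$$C_r=A_r^*\beta A_r,\qquad T_r=\widetilde F_rA_r^*\beta,\qquad A_{r+1}=\widetilde F_{r+1}(C_r\otimes C_r).$$
Since $T_{r-1}$ has rank at most $d$, we can choose $\Phi_r$ injective on the range of $T_{r-1}^{\otimes2}$. The identity $\widetilde F_rC_r=T_rA_r$ gives the recursion in part 1, with $\Psi_r=\Phi_rT_{r-1}^{\otimes2}$.

We claim that $\widetilde F_r$ is injective on the range of $C_r$. For $r=0$ this follows from the choice of $\Phi_0$. If it holds for $r-1$, then $\widetilde F_{r-1}$ embeds the range of $C_{r-1}$ in the range of $T_{r-1}$. Hence $\widetilde F_r$ is injective on
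$$V_r=\operatorname{range}(C_{r-1}\otimes C_{r-1}),$$
which contains the range of $C_r$. This proves the claim. Since $C_{r-1}$ is self-adjoint, it also shows that $\ker A_r=V_r^\perp$.

*Routing.* Place two smaller cables on the left and two on the right. Index their inner ends by $(h,j)$, where $h\in\{0,1\}$ names the cable. For each $j$, join the two left inner ends with index $j$ to the two right ones by links of length $\ell$, either straight or crossed.

A permutation sends equally many strands, say $t$, from each half to the other. Use the left cables to bring these strands to the first $t$ positions of their halves. Cross those $t$ pairs, and use the right cables to finish the permutation.

*Cancellation.* Attach a funnel $F_r$ to all the left inner ends, and another to all the right inner ends. Join the two roots by a factor $\beta+S$.

By (1), a link tends to $\prod_je(x_j)e(x_j')$ as $\ell\to\infty$. In the limit the crossings have no effect. Writing $A=A_r$, the operator of the network is therefore
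$$A^*(\beta+S)A+R_\ell(\beta+S),\tag{4}$$
where $R_\ell$ is a linear map that tends to zero. Every value of $R_\ell$ has $C_{r-1}^{\otimes2}$ as a factor on both sides, so its rows and columns lie in $V_r$.

Let $J=(AA^*)^+A$, where $+$ denotes the Moore–Penrose inverse. Then $A^*J$ is the orthogonal projection onto $V_r$. We choose $S$ to solve the linear equation
$$S=-J\,R_\ell(\beta+S)\,J^*.\tag{5}$$
For large $\ell$ there is a unique solution. It is invariant under $\operatorname{Aut}(H)$, and is small enough that $\beta+S$ is available. It satisfies $A^*SA=-R_\ell(\beta+S)$, so (4) equals $C_r$.

Each inner end meets one factor $\beta$, one link and one factor $\Phi_0$. This gives parts 3 and 4.

*Running time.* All arithmetic is in a fixed real number field. The constant-size matrices $\widetilde F_rA_r^*$ and $A_rA_r^*$ are given by polynomials of bounded degree in their predecessors and $\Phi_r$. So they have entries of bit length $2^{O(r)}$, as do $\Psi_r$ and $(A_rA_r^*)^+$. None of these matrices depends on a link length or a correction $S$.

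By (1), the map $S\mapsto JR_\ell(S)J^*$ thus has norm at most $2^{2^{O(r)}}\rho^\ell$ for a fixed $\rho<1$. A length $\ell=2^{O(r)}$ suffices in all systems.

To compute $S\mapsto AR_\ell(S)A^*$, we contract four trees $A_{r-1}$ and four trees $F_{r-1}$. We do this once with the links and once with their limits. All eight follow the same binary tree on the positions $j$, and they meet only at their roots and at leaves with the same $j$. Contracting from the leaves upwards uses tensors of constant size and takes time $2^{O(r)}$.

Finally, the construction makes four recursive calls, so its total time is $2^{O(r)}$. ∎

### 3.2 MAJSAT → definite spin systems

We now send a diagram along the strands. The cancellation uses swaps of paired wires, in a manner reminiscent of the graphs of Cai, Fürer and Immerman [8].

**Theorem 3.** Fix definite spin systems $H_1,\dots,H_s$, each with between $2$ and $q$ states. Given a circuit $\phi$, one can compute in polynomial time a connected loopless graph $G$ of maximum degree at most $\Delta(q)$, and positive rationals $t_i$, such that:

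1. If $\phi$ accepts more than half of its inputs, then $Z_{H_i}(G)>t_i$ for every $i$.
2. Otherwise $Z_{H_i}(G)<t_i$ for every $i$.

*Proof.* It suffices to treat pairwise non-isomorphic normalised primes. For general systems, apply that case to all their prime factors, and multiply the thresholds and the known scaling factors.

*The diagram.* Write $\phi$ with NAND gates, and discard inputs and gates that do not feed the output. Form its ZH-diagram, with a one-legged Z-spider at each input and three-legged Z-spiders for fan-out. Treat each gate as a single three-legged node, and attach the vector $(-1,1)$ to the output.

This diagram is connected. Its nodes have at most three legs and entries in $\{0,\pm1\}$. Its value $g$ is the number of accepted inputs minus the number of rejected inputs.

*The background.* Choose $r$ minimal such that each node can own four consecutive positions at each end of a cable, aligned with its binary tree. Orient the wires of the diagram arbitrarily. Route a wire $u\to v$ as a strand from a left position of $u$ to a right position of $v$, and extend this routing to a permutation.

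For a node with $a$ legs, add a factor $\beta_a$ on new bundles. Join these by links of length one to the corresponding strand ends. Sum over all bundles.

Let $Z_0>0$ be the value of this network. By Lemma 5, it is a contraction of two trees $A_r$ with factors that each act within four consecutive positions. It is therefore computable in polynomial time.

*The perturbation.* Using Iverson brackets, define
$$\psi_0(x)=[x_1=x_3][x_2=x_4]-[x_1=x_4][x_2=x_3],$$
and define $\psi_1$ in the same way on $x_5,\dots,x_8$. Both are invariant under $\operatorname{Aut}(H)$. The swap $(12)$ negates $\psi_0$ and fixes $\psi_1$. The swap $(56)$ negates $\psi_1$ and fixes $\psi_0$.

At a node with tensor $f$, replace $\beta_a$ by
$$\beta_a(x^1,\dots,x^a)\Big(1+\delta\sum_{b\in\{0,1\}^a}f(b)\prod_{j=1}^a\psi_{b_j}(x^j)\Big).\tag{6}$$
Do the same at each factor $\beta$ on a used strand, with $f(b_1,b_2)=[b_1=b_2]$. A fixed small rational $\delta>0$ keeps all these factors available. The modified factors, say $m$ in number, and the links between them form a subdivision of the diagram.

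Expand the value of the network. In each term, every modified factor either takes the summand $1$ in (6), or is *active* and assigns a bit to each of its legs.

Consider a link between two modified factors, with bundles $x,x'$. Applying the same element of $\Sigma$ to $x$ and $x'$ preserves the link, the weights and all unperturbed factors. Suppose only one end is active, or the two ends assign different bits. Then one of $(12)$ and $(56)$ negates the term, so it sums to zero. If both ends assign the same bit, then $(15)(26)(37)(48)$ shows that the sum over bundles does not depend on that bit.

The diagram is connected, so the surviving terms have no active factors or have all $m$ active. The value of the network is exactly
$$Z_0+\delta^mZ_1\,g.\tag{7}$$
Here $Z_1$ is the value of the background with $\psi_0(x)\psi_0(x')$ inserted at every link of the subdivided diagram.

*Positivity of $Z_1$.* We have $\psi_0(x)\ne0$ exactly when $\{x_1,x_2\}=\{x_3,x_4\}=\{a,b\}$ with $a\ne b$. Let $\{a',b'\}$ be the corresponding pair for $x'$.

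At each such link, sum over the sixteen ways of applying $(12)$ and $(34)$ independently to $x$ and $x'$. The factors and weights do not change. Writing $P=\lambda^{-\ell}P_\ell$, the link contributes
$$4\big(P(a,a')P(b,b')-P(a,b')P(b,a')\big)^2\prod_{j>4}P(x_j,x_j')\ \ge0.$$
When $x=x'$, positive definiteness makes this at least $2^{-O(\ell)}$. The entries of available factors and of links are bounded above and below by positive constants. Hence we can compute a polynomially bounded integer $p$ such that, in every system, $\delta^mZ_1\ge2^{-p}$ and (7) is at most $2^p$.

*The graph.* Approximate each factor by a rational tuple, and then by a connected gadget as in Definition 2. Replace the links by their paths. The resulting graph $G$ is connected and loopless, and has maximum degree at most $\Delta(q)$.

All terms of the partition function are positive, so the relative errors of the factors bound the relative error of the total. With polynomially many bits of precision we obtain, in each system,
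$$\big|Z_H(G)/c-Z_0-\delta^mZ_1g\big|<2^{-p}/4.$$
Here $c>0$ is the known product of the gadget scalars and the powers of $\lambda$. Choose a rational $t$ with $t/c$ within $2^{-p}/8$ of $Z_0+2^{-p}/2$. Then $Z_H(G)>t$ if $g\ge1$, and $Z_H(G)<t$ if $g\le0$. ∎

### 3.3 MAJSAT → two-state spin systems

Counting independent sets is #P-hard on bipartite graphs of maximum degree three [22], and [18] gives a graphical proof by modular reductions. Theorem 3 determines the complexity of the threshold problem.

**Theorem 4.** Let $H=(\{0,1\},B,w)$ be a spin system. We have the following:

1. If $B$ is singular, diagonal or antidiagonal, then $Z_H$ is computable in polynomial time.
2. Otherwise, deciding whether $Z_H(G)\ge t$ is PP-complete on simple bipartite graphs of maximum degree three.

*Proof.*

1. If $B$ is singular, the sum factors over the vertices. In the other two cases each connected component has at most two assignments of nonzero weight.
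2. The matrix $BWB$ is positive definite. Its off-diagonal entry is $B_{01}(w_0B_{00}+w_1B_{11})>0$. Apply Theorem 3 to $(\{0,1\},BWB,w)$, and subdivide every edge once. ∎

**Corollary 1.** The following problems are PP-complete:

1. Given a monotone bipartite 2-CNF formula with at most three occurrences per variable, and an integer $t$, decide whether it has at least $t$ solutions.
2. For any fixed rationals $b>1$ and $h>0$, decide whether the Ising partition function with $B=\left(\begin{smallmatrix}b&1\\1&b\end{smallmatrix}\right)$ and $w=(1,h)$ reaches a given threshold, on a bipartite graph of maximum degree three.

### 3.4 MAJSAT → #CSP

As in the dichotomies under Turing reductions [6, 7], we start from a matrix that is not block-rank-1. We cannot use interpolation to isolate one of its blocks. Theorem 3 lets us treat all the blocks together.

**Theorem 5.** Let $\mathcal F$ be a finite set of nonnegative rational functions on a finite domain $D$. We have the following:

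1. If $\mathcal F$ is balanced, then $\mathrm{THR}(\mathcal F)$ is in P.
2. Otherwise $\mathrm{THR}_\Delta(\mathcal F)$ is PP-complete for some $\Delta$ depending on $\mathcal F$.
3. If $|D|=2$, then $\Delta=3$ suffices in part 2.

*Proof.*

**1.** This follows from Theorem 1.

**2.** Let $M$ witness that $\mathcal F$ is not balanced. Put $A=(MM^{\mathsf T})^n$, where $n$ is the number of rows of $M$. A fixed instance realises $A$ between two tuples of variables.

Apart from zero rows and columns, $A$ is block diagonal, and its blocks have positive entries and are positive semidefinite. They have the same ranks as the blocks of $M$, so one has rank at least two.

Within a block, write $A$ as a Gram matrix and put
$$b(x,y)=\frac{A(x,y)^2}{A(x,x)A(y,y)}\in(0,1].$$
This equals one exactly when the two Gram vectors are parallel, and it depends only on their parallel classes. Some block has at least two classes. For a large integer $h$, the entrywise power $b^h$ is positive definite on the classes of every block, since it tends to the identity.

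Let $q$ be the largest number of classes in a block, and let $\Delta_0=\Delta(q)$. Each block now defines a definite system, with matrix $b^h$ and weights
$$w(\xi)=\sum_{x\in\xi}A(x,x)^{h\Delta_0}$$
on its classes $\xi$. Apply Theorem 3 to the systems with at least two states, obtaining a graph $G$.

Build an instance $I$ with a tuple of variables for each vertex of $G$. Put $2h$ copies of $A$ on each edge, and $h(\Delta_0-\deg v)$ copies as loops at each vertex $v$. The number of occurrences of each variable is bounded in terms of $\mathcal F$.

Since $G$ is connected, an assignment of nonzero weight stays in one block. Its weight is
$$\prod_vA(x_v,x_v)^{h\Delta_0}\prod_{uv\in E(G)}b(x_u,x_v)^h.$$
Thus $Z(I)$ is the sum of $Z_H(G)$ over the systems of all blocks. A block with one class contributes the known value $w^{|V(G)|}$. Let $t$ be the sum of these known values and the thresholds from Theorem 3. Then $Z(I)\ge t$ exactly when the circuit accepts more than half of its inputs.

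**3.** Since $\mathcal F$ is not balanced, some $f\in\mathcal F$ is not a product of unary functions. For some argument, the matrix of $f$ with rows indexed by that argument has rank two. Join two copies of $f$ along all their other arguments. This realises a nonnegative positive definite $2\times2$ matrix $N$, using each outer variable once and each inner variable twice.

If $N_{01}>0$, apply Theorem 3 to $(\{0,1\},N,1)$. Every variable then occurs at most three times.

Otherwise $N=\operatorname{diag}(a,b)$ with $a,b>0$. Let $\mathcal F_j$ be obtained by multiplying every function of $\mathcal F$ by the unary weight $(a^j,b^j)$ on each argument. The witness matrix keeps the same support as $j$ varies. One of its $2\times2$ minors within a block is a linear combination of $j$th powers of positive numbers, and is nonzero at $j=0$. So $\mathcal F_j$ is not balanced for some $j\ge1$, and $\mathrm{THR}(\mathcal F_j)$ is PP-complete by part 2.

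In an instance over $\mathcal F_j$, replace each variable with $k\ge1$ occurrences by a cycle of $k$ variables, one for each occurrence. Join consecutive variables by a path of $j$ copies of $N$, and use the original functions of $\mathcal F$ in the constraints. The cycle forces its variables to agree and supplies exactly the $k$ unary weights. The value is unchanged, and every variable occurs at most three times. ∎

## 4 Conclusion

For nonnegative rational weights, the boundary between easy and #P-hard constraint languages is also the boundary between P and PP-completeness for their threshold problems. This holds under a degree bound, which is three on the Boolean domain. The reduction writes a bounded-degree partition function, to exponential accuracy, as a computable term plus a positive multiple of the value of a circuit's ZH-diagram.

Three questions remain. Our gadgets and cables are not planar, so Corollary 1 does not include the planarity restriction of [18]. Our gadgets are approximate, so the proof does not give $\mathrm{C_=P}$-completeness for testing an exact value at bounded degree. Finally, we do not know whether three occurrences suffice on larger domains.
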